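\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{proposition*}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\looauc}{\mathrm{LOO\text{-}AUC}}
\newcommand{\wu}{w_{\mathrm{unif}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\title{One Expectation, Computed Twice:\\
A Short Proof of the Leave-One-Out AUC Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generated test can be assessed without a reference solution by comparing its
verdicts with the ranking that the other tests produce. The LOO-AUC identity of
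\citet{sun2026} justifies this: the expected agreement in excess of chance is an
explicit multiple of the test's discriminative power. The original proof splits
a pair of codes into cases by their hidden labels and applies Bayes' rule four
times. We replace it with a few lines that compute a single expectation in two
ways, once given the labels and once given the test's verdicts. The proof is
exact for every sample size, allows ties and arbitrary fixed weights, and uses
no auxiliary result. The same calculation proves the recovery theorem for ACES-C
with the empirical pass rate that the algorithm uses. It also supplies a
correction that the identity needs when the number of correct codes is held
fixed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a language model writes both the candidate programs and their tests, some
tests favor wrong programs. ACES~\citep{sun2026} detects such tests through the
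leave-one-out AUC (LOO-AUC), which records how often the other tests rank a code
that passes a given test above one that fails it. The main theorem behind the
method, the \emph{LOO-AUC identity}, expresses the mean of this observable
quantity through the test's hidden \emph{discriminative power}, the gap between
its pass rates on correct and incorrect code.

The existing proof reasons backward from verdicts to labels. It takes a passer
and a failer, lists the possibilities for their correctness, and evaluates the
AUC in each case, using a symmetry argument when the labels agree. It then
computes four posterior probabilities and simplifies a difference of their
products. The standard proofs of the corresponding fact about noisy labels use
the same expansion~\citep{charoenphakdee2019,haddad2022,xie2024}.

Are the posterior probabilities needed? They are not, because \emph{the mean vote
of a test on two codes is linear in the difference of their labels}. Multiply
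that vote by the comparison that the other tests make between the same two
codes. Given the labels, the factors are independent, so their means multiply.
Given the verdicts, the product is a term in the definition of LOO-AUC. These two
ways of taking its expectation give the two sides of the identity.

The paper makes three contributions:
\begin{itemize}
\item \textbf{A shorter proof.} We prove the LOO-AUC identity
(Theorem~\ref{thm:identity}) from the definitions, without the case expansion,
the same-class symmetry argument, or Bayes' rule.
\item \textbf{Recovery for ACES-C.} Summing one line of that proof over pairs
gives the recovery formula for the ACES-C scores
(Theorem~\ref{thm:recovery}). We prove the accompanying sign guarantee from
scratch, under a slightly weaker assumption than the original.
\item \textbf{Fixed labels.} The identity concerns independently sampled labels,
as its original proof does. If the labels are instead held fixed, its
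coefficient is in general only a large-sample limit. We give the exact one
(Proposition~\ref{prop:fixed}).
\end{itemize}

\section{Theoretical Foundations}
\label{sec:foundations}

We recall the model of \citet{sun2026}, write both of its AUCs in terms of one
pairwise comparison, and prove the identity.

\subsection{Problem Setup}
\label{sec:setup}

There are $n\ge2$ codes and $m$ tests. The entry $B_{ij}\in\{0,1\}$ of the
\emph{pass matrix} indicates that code $i$ passes test $j$. The hidden label
$y_i\in\{0,1\}$ indicates that code $i$ is correct. Put $n^+=\sum_i y_i$ and
$n^-=n-n^+$.

\begin{definition}[Discriminative Power]\label{def:model}
Given the label vector $y$, all entries of $B$ are independent. A correct code
passes test $j$ with probability $\alpha_j$, and an incorrect code with
probability $\beta_j$. The \emph{discriminative power} of the test is
$\delta_j=\alpha_j-\beta_j$. Thus
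\[
  \E[B_{ij}\mid y]=\beta_j+\delta_j y_i .
\]
\end{definition}

\textbf{Pairwise comparisons.}
Fix a test $j$ and nonrandom weights $w\in\R^m$. Define the leave-one-out scores
and their comparisons by
\[
  S_i=\sum_{l\ne j}w_lB_{il},\qquad
  \sigma_{ik}=\tfrac12\sgn(S_i-S_k)=-\sigma_{ki}.
\]
An AUC awards $1$, $\frac12$ or $0$ according as code $i$ beats, ties or loses
to code $k$, so the award is $\frac12+\sigma_{ik}$. The \emph{true AUC}
$A^{(-j)}(w)$ is the mean award of a correct code against an incorrect one:
\begin{equation}\label{eq:true}
  A^{(-j)}(w)-\tfrac12=\E[\sigma_{ik}\mid y]
  \qquad\text{whenever } y_i=1,\ y_k=0 .
\end{equation}
The observable $\looauc_j(w)$ is the average award of a passer of test $j$
against a failer. If test $j$ has $N_j=\sum_iB_{ij}$ passers, this definition
reads
\begin{equation}\label{eq:loo}
  N_j(n-N_j)\Bigl(\looauc_j(w)-\tfrac12\Bigr)=\sum_{i<k}G_{ik},
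  \qquad G_{ik}:=(B_{ij}-B_{kj})\,\sigma_{ik}=G_{ki}.
\end{equation}
The factor $B_{ij}-B_{kj}$ is the \emph{vote} of test $j$ on the pair. LOO-AUC is
defined on the event $\mathcal E_j=\{0<N_j<n\}$ that the column $B_{:,j}$ is not
constant.

\subsection{Computing One Expectation Twice: LOO-AUC Identity}
\label{sec:identity}

The following is Theorem~3 of \citet{sun2026}, with the sampling conventions of
its proof made explicit (see Section~\ref{sec:fixed}).

\begin{theorem}[LOO-AUC Identity]\label{thm:identity}
Let the codes be correct independently with probability $\pi$, and suppose that
$p_j=P(B_{ij}=1)$ lies in $(0,1)$. For every $w$,
\begin{equation}\label{eq:identity}
  \E[\looauc_j(w)\mid\mathcal E_j]-\frac12
  =\frac{\pi(1-\pi)}{p_j(1-p_j)}\Bigl(A^{(-j)}(w)-\frac12\Bigr)\,\delta_j .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Given the labels.}
The two factors of $G_{ik}$ use disjoint columns of $B$, so they are
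conditionally independent. By Definition~\ref{def:model} and
Eq.~\eqref{eq:true},
\begin{equation}\label{eq:labels}
  \E[G_{ik}\mid y]
  =\delta_j(y_i-y_k)\,\E[\sigma_{ik}\mid y]
  =\delta_j\Bigl(A^{(-j)}(w)-\tfrac12\Bigr)\one[y_i\ne y_k].
\end{equation}

\textbf{Given the verdicts.}
The rows of $B$ are i.i.d., so every passer--failer pair has the same
conditional mean comparison $g:=\E[\sigma_{12}\mid B_{1j}=1,B_{2j}=0]$. That is,
\begin{equation}\label{eq:verdicts}
  \E[G_{ik}\mid B_{:,j}]=g\,\one[B_{ij}\ne B_{kj}].
\end{equation}
LOO-AUC averages over these pairs, so the left side of Eq.~\eqref{eq:identity}
is $g$. Taking expectations in Eqs.~\eqref{eq:verdicts} and~\eqref{eq:labels}
gives
\[
  2p_j(1-p_j)\,g\;=\;\E[G_{12}]\;=\;
  2\pi(1-\pi)\,\delta_j\Bigl(A^{(-j)}(w)-\tfrac12\Bigr).\qedhere
\]
\end{proof}

The coefficient $\pi(1-\pi)/[p_j(1-p_j)]$ now has a direct meaning. It is the
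chance that two codes differ in correctness, divided by the chance that test $j$
tells them apart.

\subsection{Random and Fixed Labels}
\label{sec:fixed}

\citet{sun2026} discard constant columns, which is why we condition on
$\mathcal E_j$. Deleting any other constant column changes no comparison, and we
do not condition on those columns. Their statement writes $\pi=n^+/n$, whereas
their proof uses $\pi=P(y_i=1)$ and takes the labels of the passer and the failer
to be independent. Theorem~\ref{thm:identity} is the statement that this proof
establishes.

The distinction matters: with $y$ held fixed and $\pi=n^+/n$,
Eq.~\eqref{eq:identity} can fail (Appendix~\ref{app:example}). Nevertheless,
Eq.~\eqref{eq:labels} holds for each $y$ separately, and it yields the correct
statement in that setting too.

\begin{proposition}[Identity for Fixed Labels]\label{prop:fixed}
Fix $y$ with $0<n^+<n$ and $P(\mathcal E_j\mid y)>0$. Let $K$ be the sum of
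independent $\Bin(n^+-1,\alpha_j)$ and $\Bin(n^--1,\beta_j)$ variables. For every
$w$,
\begin{gather*}
  \E[\looauc_j(w)\mid y,\mathcal E_j]-\tfrac12
  =\kappa_j\Bigl(A^{(-j)}(w)-\tfrac12\Bigr)\delta_j,\\
  \kappa_j:=\frac{n^+n^-}{P(\mathcal E_j\mid y)}\,
  \E\!\left[\frac1{(K+1)(n-1-K)}\right]>0 .
\end{gather*}
If $n\to\infty$ with $\alpha_j,\beta_j$ fixed, $n^+/n\to\pi$ and
$p_j=\beta_j+\delta_j\pi\in(0,1)$, then $\kappa_j\to\pi(1-\pi)/[p_j(1-p_j)]$.
\end{proposition}

Appendix~\ref{app:fixed} contains the proof. Neither of our two theorems depends
on this proposition.

\section{ACES-C: Recovery of Discriminative Power}
\label{sec:aces}

ACES-C evaluates LOO-AUC at the uniform weights $\wu=(1/m,\dots,1/m)$. It then
weights test $j$ by the positive part of the \emph{quality score}
\[
  q_j=\Bigl(\looauc_j(\wu)-\tfrac12\Bigr)\hat p_j(1-\hat p_j),
  \qquad \hat p_j=N_j/n,
\]
where $q_j=0$ for a constant column. We first bound the true AUC, and then
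compute the mean of $q_j$.

\subsection{Quality of the Leave-One-Out Ranking}

For agreement with the other tests to count in a test's favor, those tests must
rank better than chance. A condition on their average suffices.

\begin{assumption}\label{asm:main}
The average $\bar\delta=\frac1m\sum_j\delta_j$ satisfies
$\bar\delta\ge\sqrt{2/m}$.
\end{assumption}

\citet{sun2026} assume $\bar\delta>2\sqrt{\ln2/m}$, which implies
Assumption~\ref{asm:main} because $4\ln2>2$.

\begin{proposition}[Uniform Ranking Quality]\label{prop:quality}
Under Assumption~\ref{asm:main}, every $j$ satisfies
\[
  1-\varepsilon\le A^{(-j)}(\wu)\le1,\qquad\text{where}\quad
  \varepsilon:=\exp\!\left(-\frac{(m\bar\delta-1)^2}{m-1}\right)\le\frac1e .
\]
\end{proposition}

Appendix~\ref{app:quality} proves this with the AM--GM and Markov inequalities.
The one bound shows both that the true AUCs exceed $1/2$ and that they differ
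from each other by at most $\varepsilon$. This $\varepsilon$ is the square of the
error bound in \citet[Appendix~A.4]{sun2026}.

\subsection{Mean of the Quality Score}

The next result contains Theorem~6 of \citet{sun2026}. That paper uses one symbol
for the empirical and the population pass rate, so we cover both.

\begin{theorem}[Recovery by ACES-C]\label{thm:recovery}
Fix $y$ with $\pi=n^+/n\in(0,1)$. Then
\begin{equation}\label{eq:recovery}
  \E[q_j]=\pi(1-\pi)\Bigl(A^{(-j)}(\wu)-\tfrac12\Bigr)\delta_j .
\end{equation}
Under Assumption~\ref{asm:main}, it follows that
$\E[q_j]=\frac12\pi(1-\pi)\,\theta_j\delta_j$ with
$0<1-2\varepsilon\le\theta_j\le1$. In particular, $\E[q_j]$ has the sign of
$\delta_j$. The same conclusions hold in the setting of
Theorem~\ref{thm:identity} with $0<\pi<1$, if $p_j$ replaces $\hat p_j$ and the
expectation is conditional on $\mathcal E_j$.
\end{theorem}

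\begin{proof}
Eq.~\eqref{eq:loo} says that $q_j=n^{-2}\sum_{i<k}G_{ik}$. Exactly
$n^+n^-=n^2\pi(1-\pi)$ pairs have different labels, so summing
Eq.~\eqref{eq:labels} gives Eq.~\eqref{eq:recovery}. The version with $p_j$ is
Eq.~\eqref{eq:identity} multiplied by $p_j(1-p_j)$. In either case, set
$\theta_j=2A^{(-j)}(\wu)-1$ and apply Proposition~\ref{prop:quality}.
\end{proof}

The original argument moves the factor $p_j(1-p_j)$ through an expectation. This
is valid for the population rate, but the algorithm uses $\hat p_j$, which is
computed from the same column as LOO-AUC. Summing over pairs avoids that step.

\section{Related Work}
\label{sec:related}

\textbf{AUC with noisy labels.}
The model, the LOO-AUC identity and the recovery theorem are taken from
\citet{sun2026}. At the population level, the identity is an instance of the
affine relation between clean and corrupted AUC due to \citet{menon2015}.
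\citet[Theorem~1]{charoenphakdee2019}, \citet[Theorem~4.1]{haddad2022} and
\citet[Theorem~1]{xie2024} prove versions of that relation by expanding over the
four label combinations of a pair. In our notation, the slope that such an
expansion produces is $P(y_i=1\mid B_{ij}=1)-P(y_i=1\mid B_{ij}=0)$. Reaching
Eq.~\eqref{eq:identity} from there still requires Bayes' rule, as well as the
passage from sample to population in Eq.~\eqref{eq:verdicts}. Our proof keeps
that passage and replaces everything else by Eq.~\eqref{eq:labels}.

\textbf{Rank correlation and unsupervised evaluation.}
The ingredients of our proof are classical. The quantity $2\E[G_{12}]$ is
Kendall's $\tau_a$ between score and verdict. Its relation to AUC through Somers'
$D$ is well known~\citep{somers1962,newson2002}, and
\citet[Section~2]{dey2019} record it in nearly the form used here. Label
differences also underlie the pairwise formulation of ranking in
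\citet{clemencon2008}, and \citet[Proposition~4.7]{haddad2022} uses linearity in
the noisy labels to analyze discounted cumulative gain. Closest in spirit to
Eq.~\eqref{eq:labels} are the covariance factorizations for conditionally
independent classifiers~\citep{parisi2014} and rankers~\citep{ahsen2018}. The
latter work treats rankings without ties and reaches AUC through a separate
rank-sum formula, which comparing just two codes makes unnecessary. Finally,
Appendix~\ref{app:quality} specializes the exponential-moment argument of
\citet{chernoff1952} and \citet{hoeffding1963}. We claim only the use of these
ideas to shorten the proof of the identity, which we have not seen elsewhere, and
the resulting treatment of fixed labels and empirical pass rates.

\section{Conclusion}
\label{sec:conclusion}

The LOO-AUC identity equates two evaluations of one number, the mean product of
a test's vote and the other tests' comparison. Conditioning on labels produces
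the discriminative power and the true AUC, while conditioning on verdicts
produces LOO-AUC. The first evaluation alone gives the exact mean of the ACES-C
score.

The proof of the identity never uses independence among the tests that form the
score. It needs only that the labeled rows be i.i.d.\ and that the held-out
verdict be independent of the score given the label. For tests generated in
correlated batches that are conditionally independent of one another, the
identity therefore persists if the whole batch of test $j$ is left out of the
score.

\appendix

\section{Proofs and Theoretical Details}

Both theorems were proved in the main text. Here we prove the two propositions.

\subsection{Proof of Proposition~\ref{prop:fixed} (Identity for Fixed Labels)}
\label{app:fixed}

\begin{proposition*}[\ref{prop:fixed}, restated]
For fixed $y$ with $0<n^+<n$ and $P(\mathcal E_j\mid y)>0$,
Eq.~\eqref{eq:identity} holds with $\kappa_j$ in place of
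$\pi(1-\pi)/[p_j(1-p_j)]$. Moreover, $\kappa_j$ tends to this ratio as
$n\to\infty$ with $\alpha_j,\beta_j$ fixed, $n^+/n\to\pi$ and $0<p_j<1$.
\end{proposition*}

\begin{proof}
\textbf{Step I: Exact formula.}
Let $\varphi(x)=1/[(x+1)(n-1-x)]$ for $0\le x\le n-2$, and let
$K_{ik}=N_j-B_{ij}-B_{kj}$. If $G_{ik}\ne0$, exactly one of the codes $i,k$
passes test $j$, so $N_j=K_{ik}+1$. Hence
\[
  \sum_{i<k}G_{ik}\,\varphi(K_{ik})
\]
equals $\looauc_j(w)-\frac12$ on $\mathcal E_j$, by Eq.~\eqref{eq:loo}, and
vanishes off $\mathcal E_j$. Given $y$, the variables $G_{ik}$ and $K_{ik}$ are
independent because they use disjoint rows. When $y_i\ne y_k$, the variable
$K_{ik}$ has the law of $K$. By Eq.~\eqref{eq:labels}, the sum therefore has
conditional mean
\[
  n^+n^-\,\E[\varphi(K)]\,\Bigl(A^{(-j)}(w)-\tfrac12\Bigr)\delta_j .
\]
Dividing by $P(\mathcal E_j\mid y)$ gives the formula.

\textbf{Step II: Limit.}
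Since $K$ is a sum of $n-2$ independent Bernoulli variables,
$\E[(K-\E K)^4]\le n+3n^2$. Also $\E K/n\to p_j$. Markov's inequality thus gives
$P(|K/n-p_j|>\eta)=O(n^{-2})$ for each fixed $\eta>0$. As
$n^2\varphi\le n^2/(n-1)\le2n$, this event contributes $O(1/n)$ to
$\E[n^2\varphi(K)]$. On its complement, $n^2\varphi(K)$ is uniformly as close as
we wish to $1/[p_j(1-p_j)]$ once $\eta$ is small and $n$ is large. Hence
$\E[n^2\varphi(K)]\to1/[p_j(1-p_j)]$. Finally,
$P(\mathcal E_j\mid y)\ge P(0<K<n-2)\to1$ and $n^+n^-/n^2\to\pi(1-\pi)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quality} (Uniform Ranking Quality)}
\label{app:quality}

\begin{proposition*}[\ref{prop:quality}, restated]
If $\bar\delta\ge\sqrt{2/m}$, then $0\le1-A^{(-j)}(\wu)\le\varepsilon\le1/e$ for
every $j$, where $\varepsilon=\exp\bigl(-(m\bar\delta-1)^2/(m-1)\bigr)$.
\end{proposition*}

\begin{proof}
Since $\bar\delta\le1$, we have $r:=m-1\ge1$. Moreover,
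$m\bar\delta\ge\sqrt{2(r+1)}\ge1+\sqrt r$, which gives $\varepsilon\le1/e$. Put
\[
  d:=\frac1r\sum_{l\ne j}\delta_l\;\ge\;\frac{m\bar\delta-1}{r}\;>\;0 .
\]
If $d=1$, every remaining test is perfect and $A^{(-j)}(\wu)=1$. So let $d<1$.

Fix a correct code $i$ and an incorrect code $k$. List the $2r$ independent
signs $2B_{il}-1$ and $1-2B_{kl}$, for $l\ne j$, as $\xi_1,\dots,\xi_{2r}$. Their
means average to $d$, and their sum is $2m(S_i-S_k)$. By AM--GM, the positive
variable $Z=\prod_t(1-d\xi_t)$ satisfies
\[
  \E[Z]=\prod_t\bigl(1-d\,\E[\xi_t]\bigr)\le(1-d^2)^{2r}.
\]
If $S_i\le S_k$, at least $r$ of the signs equal $-1$, so
$Z\ge(1+d)^r(1-d)^r=(1-d^2)^r$. Markov's inequality now gives
\[
  0\le1-A^{(-j)}(\wu)\le P(S_i\le S_k)\le(1-d^2)^r\le e^{-rd^2}\le\varepsilon .
  \qedhere
\]
\end{proof}

\section{Illustrative Example}
\label{app:example}

This example shows that Eq.~\eqref{eq:identity} cannot be read with fixed labels
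and $\pi=n^+/n$. Take $n=m=2$, $y=(1,0)$ and uniform weights, and hold out
test~$1$. Let $(\alpha_1,\beta_1)=(1,\frac12)$ and $(\alpha_2,\beta_2)=(1,0)$.
Then $A^{(-1)}=1$, $\delta_1=\frac12$, $\pi=\frac12$ and $p_1=\frac34$, so the
right side of Eq.~\eqref{eq:identity} is $\frac13$.

The first column is $(1,0)$ or $(1,1)$, each with probability $\frac12$. Only the
former is nonconstant, and on it $\looauc_1=1$. The left side of
Eq.~\eqref{eq:identity} is therefore $\frac12$. Assigning LOO-AUC the value
$\frac12$ on constant columns would not help, since the mean excess would then be
$\frac14$.

Both fixed-label results agree with the example. Proposition~\ref{prop:fixed} has
$K=0$ and $\kappa_1=2$, and gives the excess $\frac12$.
Theorem~\ref{thm:recovery} gives $\E[q_1]=\frac1{16}$, and indeed $q_1$ is
$\frac18$ or $0$ with equal probability.

\end{document}
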